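\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbf{B}}
\def\bH{\mathbf{H}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\ii{\mathrm{i}}
\def\vol{\operatorname{vol}}
\def\dist{\operatorname{dist}}

\begin{document}

\title[Determining a support from $N$ marginals]{How accurately do $N$ marginals
determine the support of a uniform measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be Lebesgue measure on a compact set of $\R^n$, $n\ge3$, with $C^s$
boundary, $s>1$. We show that (a) finitely many moments of $N$ explicit
one-dimensional marginals of $\mu$ determine this set, among all measurable sets,
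up to volume $O(N^{-s/(n-2)})$, and (b) up to a logarithmic factor no $N$ marginals
do better, even if they are known exactly. For $k$-dimensional marginals,
$k\le n-2$, the sharp exponent is $s/(n-1-k)$.
\end{abstract}

\maketitle

\section{Introduction}

Recovering a shape from moments is a basic inverse problem of tomography and
probability. Exact recovery is possible for some shapes that depend on finitely many
parameters, such as convex polytopes (Gravin et al. \cite{gravin}) and sets with
algebraic boundary (Lasserre and Putinar \cite{lp}). For general shapes one looks for
approximations; see the numerical method of Cuyt et al. \cite{cuyt} and the
stability estimates of Kousholt and Schulte \cite{ks}. Often only {\it marginals}
can be observed. Lasserre \cite{lasserre} showed how to compute the smallest box
around a compact support from the moments of the $n$ coordinate marginals. With $N$
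directions, his method gives a circumscribed polytope.

This paper is about the question left by that result. Suppose that $\mu$ is Lebesgue
measure on an unknown set $K$ with $C^s$ boundary, not necessarily convex or
connected. How accurately do $N$ marginals of $\mu$ determine $K$ {\it itself}, and
which marginals should be used?

Known results give the following answer. The marginals in $O(d^{n-1})$ suitable
directions contain all moments of $\mu$ of order at most $d$. By Jackson's theorem and
the sign argument of the Markov--Krein theory (see \cite{krein,putinar}), these
moments determine $K$ up to volume $O(d^{-s})$. This is the rate $N^{-s/(n-1)}$, or
$N^{-s/(n-k)}$ for $k$-dimensional marginals. The argument approximates a defining
function of $K$ by a sum of $N$ ridge functions, and for that approximation problem
the exponent is optimal; see Maiorov \cite{maiorov} for $k=1$ and Geuchen et al.
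\cite{geuchen} for all $k$. In the other direction, it has been known since Lorentz
\cite{lorentz} that distinct sets can share any finite family of marginals. The
classical examples are built from $2^N$ translates of a tiny set, so they say little
about shapes of bounded smoothness.

{\bf Contribution.}
We determine the true exponent, which is larger. For every $1\le k\le n-2$ and every
$s>1$, the smallest worst-case error that $N$ marginals of dimension $k$ can
guarantee, against all measurable competitors, lies between
\[
c\,N^{-s/(n-1-k)}(\log N)^{-5s}\qquad\mbox{and}\qquad C\,N^{-s/(n-1-k)}.
\]
For one-dimensional marginals in $\R^3$, the rate $N^{-s/2}$ thus becomes $N^{-s}$.
The exponent blows up at $k=n-1$, where finitely many marginals are known to determine
convex bodies among convex bodies (Gardner and McMullen \cite{gm}).

The upper bound is attained by an explicit family of marginals that does not depend
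on $K$. It reaches the accuracy $d^{-s}$ with $O(d^{n-1})$ moments, whereas there are
about $d^n$ moments of order at most $d$, and this count is optimal. For $k=1$ the
reconstruction is one semidefinite program of size polynomial in $d$. The reason for
the gain is that the ridge sum has to be very accurate only on $\partial K$.

The lower bound is the main part of the paper. It holds for {\it every} family of
marginals, however clustered, and the two sets that we construct have {\it exactly}
the same marginals. Infinitely many moments must therefore be matched, and counting
parameters does not suffice. In this construction one set is smooth and the other is
only measurable. When both are required to be smooth, we obtain the same exponent for
marginals that agree to any polynomial precision; we do not prove it for exact
agreement.

\section{Notation and definitions}

Fix $n\ge3$, $1\le k\le n-2$ and $s>1$, and put
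\[
m:=n-1,\qquad q:=n-1-k\ge1,\qquad \B:=[-1,1]^n.
\]
The space $C^s$ consists of the functions whose derivatives up to order
$\lceil s\rceil-1$ are bounded, those of top order being H\"older with exponent
$s+1-\lceil s\rceil$. We write $1_K$ for the indicator of $K$, $\triangle$ for
symmetric difference, and $T_vg(x):=g(x-v)$. Unless stated otherwise, the constants
$c,C>0$ depend only on $n,s$ and the number $M$ below.

\paragraph{{\bf Marginals and ghosts}}
The marginal of a function $g$ on a linear subspace $H$ is the image of $g\,dx$ under
the orthogonal projection $\pi_H$. The marginals of a set are those of its indicator.
Given a finite family $\cH$ of subspaces, let $W(\cH)$ be the span of all
$F\circ\pi_H$ with $H\in\cH$ and $F$ a polynomial. This space is stable under
convolution with compactly supported measures.

A {\it ghost} is a bounded, compactly supported function whose marginals on all
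$H\in\cH$ vanish. Equivalently, it is orthogonal to $W(\cH)$. If
$\cH=\{H_1,\dots,H_N\}$ and $v_j\perp H_j$, then
\begin{equation}\label{switch}
\prod_{j=1}^N(1-T_{v_j})\,=\sum_{X\subseteq\{1,\dots,N\}}(-1)^{|X|}\,
T_{\sum_{j\in X}v_j}
\end{equation}
annihilates $W(\cH)$ and maps bounded, compactly supported functions to ghosts. This
is the classical switching construction \cite{lorentz}.

For $g\in L^1(\B)$, let $\|g\|_{\cH,d}$ be the supremum of
$|\int g\,(F\circ\pi_H)\,dx|$ over all $H\in\cH$ and all polynomials $F$ of degree at
most $d$ with $|F\circ\pi_H|\le1$ on $\B$. It depends only on the marginal moments of
order at most $d$, and it is at most the largest total variation of a marginal of $g$.

\paragraph{{\bf Shapes}}
Let $\cS$ be the class of nonempty sets $K=\{\phi\le0\}\subseteq\B$ with
\[
\|\phi\|_{C^s(\R^n)}\le M,\qquad |\phi|+|\nabla\phi|\ge1/M\quad\mbox{on }\R^n.
\]
On every sufficiently small cube, either $|\phi|$ or one of the $|\partial_i\phi|$ is
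bounded below. Hence
\begin{equation}\label{geom}
\vol\{x\in\B:|\phi(x)|\le t\}\le Ct,\qquad
\dist(x,\partial K)\le C|\phi(x)|\quad(x\in\B).
\end{equation}

We assume $M\ge M_0(n,s)$, large enough for the following examples. Take any
orthonormal coordinates $(x,z)\in\R^m\times\R$. Fix a smooth $\phi_0$ that has $0$ as
a regular value, equals $z$ on $[-13,13]^n$ and equals $1$ outside a ball. Fix a cutoff
$\psi_0$ supported in that cube and equal to $1$ on $[-12,12]^n$. If
$\|h\|_{C^s(\R^m)}$ is below a small constant, then
\[
K[h]:=\{(x,z):\phi_0(x,z)\le\psi_0(x,z)h(x)\}
\]
coincides with $\{z\le h(x)\}$ in $[-12,12]^n$. A fixed dilation carries this cube
into $\B$ and $K[h]$ into $\cS$. It only changes constants, so we suppress it.

\paragraph{{\bf Ambiguity}}
Let $\Delta_\cH(K)$ be the supremum of $\vol(K\triangle L)$ over all measurable
$L\subseteq\B$ with the same marginals as $K$ on every $H\in\cH$. We study
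\[
e(N):=\inf_{\cH}\ \sup_{K\in\cS}\ \Delta_\cH(K),
\]
where $\cH$ runs over the families of at most $N$ subspaces of dimension $k$.

\section{Main result}

We may work with densities instead of sets, by an extreme point argument in the
spirit of Gutmann et al. \cite{gkrs}.

\begin{lem}\label{sets}
$\Delta_\cH(K)$ is attained, and equals the maximum of $\|f-1_K\|_1$ over all
measurable $f:\B\to[0,1]$ such that $f-1_K$ is a ghost.
\end{lem}

\begin{proof}
These $f$ form a convex weak-$*$ compact set, on which
$\|f-1_K\|_1=\int(1-2\cdot1_K)(f-1_K)$ is affine and continuous. So the maximum is
attained at an extreme point $f$. Suppose that $Z=\{\eta\le f\le1-\eta\}$ has positive
measure for some $\eta>0$. For small nonzero $v_j\perp H_j$, the set $Z_0$ of those $x$
with $x+\sum_{j\in X}v_j\in Z$ for all $X$ has positive measure. Applying
(\ref{switch}) to $1_{Z_0}$ gives a ghost $g$ that vanishes off $Z$, and its Fourier
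transform shows that $g\ne0$. Then $f\pm2^{-N}\eta g$ are both admissible, a
contradiction. Hence $f$ is an indicator.
\end{proof}

\begin{thm}\label{main}
{\rm (a)} For every integer $d\ge1$ there is a family $\cH_d$ of at most $Cd^{\,q}$
subspaces of dimension $k$ such that, for all $K\in\cS$ and all measurable
$f:\B\to[0,1]$,
\begin{equation}\label{upper}
\|f-1_K\|_1\,\le\,C\,d^{-s}+C\,d^{\,C}\,\|f-1_K\|_{\cH_d,d}^{1/2}.
\end{equation}

{\rm (b)} For every family of $N\ge2$ subspaces of dimension $k$, there are $K\in\cS$
with $C^\infty$ boundary and a measurable $L\subseteq\B$ that have the same marginals
on all these subspaces and satisfy
\[
\vol(K\triangle L)\,\ge\,c\,N^{-s/q}(\log N)^{-5s}.
\]

In particular, $c\,N^{-s/q}(\log N)^{-5s}\le e(N)\le C\,N^{-s/q}$ for all $N\ge2$.
\end{thm}

Part (a) is proved in \S\ref{s-upper}, and part (b) in \S\ref{s-dual} and
\S\ref{s-lower}.

\subsection{Upper bound on the ambiguity}\label{s-upper}
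Let $x^{(i)}\in\R^{m}$ denote $x\in\R^n$ with its $i$th coordinate deleted. We first
give $K$ a defining function in which every term is a polynomial of bounded degree in
one of the variables.

\begin{lem}\label{cert}
There is $J=J(n,s,M)$ such that for every $K=\{\phi\le0\}\in\cS$ there is a function
\[
w(x)=\sum_{i=1}^n\sum_{j=0}^Jx_i^j\,g_{ij}(x^{(i)}),\qquad
\|g_{ij}\|_{C^s(\R^m)}\le C,
\]
with $|w-\phi|\le|\phi|/2$ on $\B$.
\end{lem}

\begin{proof}
Cover $\B$ by finitely many open coordinate cubes $Q$ of a small side depending only
on $n,s,M$. Fix $\chi_Q\in C_c^\infty(Q)$ with $\sum_Q\chi_Q=1$ on $\B$. If $Q$ meets
$\partial K$, the implicit function theorem gives an index $i$ and a map
$G_Q:Q^{(i)}\to\partial K$, of $C^s$ norm at most $C$, such that $G_Q(x^{(i)})=x$ on
$Q\cap\partial K$. Put
\[
E_QF(x):=\psi_{Q,i}(x^{(i)})\,F(G_Q(x^{(i)})),
\]
where $\psi_{Q,i}\in C_c^\infty(Q^{(i)})$ is a fixed cutoff equal to $1$ on the
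projection of the support of $\chi_Q$. If $Q$ misses $\partial K$, put $E_Q:=0$. These
operators have norm at most $C$ on both $C^1(\B)$ and $C^s(\B)$, and
$\sum_Q\chi_QE_QF=F$ on $\partial K$.

Choose polynomials $p_Q$, independent of $K$, so close to $\chi_Q$ in
$C^{\lceil s\rceil}(\B)$ that
\[
\mathcal R:=\sum_Q(\chi_Q-p_Q)E_Q
\]
has norm at most $1/2$ on both spaces. Given $\eta>0$, the Arzel\`a--Ascoli theorem
provides a polynomial $p$, from a finite list independent of $K$, with
$\|\phi-p\|_{C^1(\B)}\le\eta$. Let
\[
F:=(1-\mathcal R)^{-1}(\phi-p),\qquad w:=p+\sum_Qp_Q\,E_QF.
\]
Then $\|F\|_{C^1}\le2\eta$ and $\|F\|_{C^s}\le C$. On $\partial K$ we have
$w=p+F-\mathcal RF=\phi$. Moreover $\|w-\phi\|_{C^1(\B)}\le C\eta$, with $C$
independent of $\eta$. By (\ref{geom}), $|w-\phi|\le|\phi|/2$ on $\B$ if $\eta$ is a
small constant. To obtain the stated form, expand each polynomial in powers of the
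relevant $x_i$ and cut off the coefficients outside $[-1,1]^m$.
\end{proof}

We now define $\cH_d$. Let $\mathcal U$ be the set of nodes of a positive cubature
formula of degree $2d$ on the unit sphere of $\R^{q+1}$, with $|\mathcal U|\le Cd^q$.
A product of Gauss rules in spherical coordinates will do. Put $\epsilon:=d^{-s}$ and
write $x^{(i)}=(a,b)\in\R^{q+1}\times\R^{k-1}$. The family $\cH_d$ consists of the row
spaces of the linear maps
\begin{equation}\label{family}
x\,\mapsto\,(u\cdot a+l\epsilon u_1x_i,\ b)\in\R^k,\qquad
1\le i\le n,\quad 0\le l\le J,\quad u\in\mathcal U.
\end{equation}
For $n=3$ these are the directions $(\cos t,\sin t,l\epsilon\cos t)$ for $2d+1$ equally
spaced angles $t$, with the last entry inserted in any of the three positions.

We use Petrushev's formula \cite[Theorem 3.1]{petrushev}. Every polynomial $G$ of
degree at most $d$ on $\R^{q+1}$ satisfies
\begin{equation}\label{pet}
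G(a)=\sum_{t=0}^d\nu_t\int_{|u|=1}
\Big(\int_{|a'|\le1}G(a')\,U_t(u\cdot a')\,da'\Big)\,U_t(u\cdot a)\,du .
\end{equation}
Here $U_t$ is the normalized Gegenbauer polynomial of degree $t$ and index $(q+1)/2$.
The constants $\nu_t$ and $\max_{[-1,1]}|U_t|$ grow polynomially in $t$, and the inner
integral vanishes for $t>\deg G$. The integrand has degree at most $2d$ in $u$, so the
outer integral may be replaced by the cubature formula.

\begin{proof}[Proof of Theorem \ref{main}{\rm (a)}]
We may assume $d>2J$. Consider one term $x_i^jg_{ij}(x^{(i)})$ of Lemma \ref{cert}. By
Jackson's theorem there is a polynomial $p$ of degree at most $d-J$ with
$|p-g_{ij}|\le C\epsilon$ on $[-n-J,n+J]^m$. Let $G$ be its $j$-fold primitive from
$0$ in the first variable. Then
\begin{multline}\label{diff}
\epsilon^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\,G(x^{(i)}+l\epsilon x_ie_1)\\
=\,x_i^j\int_{[0,1]^j}p\big(x^{(i)}+\epsilon x_i(t_1+\dots+t_j)e_1\big)\,dt.
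\end{multline}
Since $g_{ij}$ is Lipschitz, the right side is within $C\epsilon$ of
$x_i^jg_{ij}(x^{(i)})$ on $\B$. Apply (\ref{pet}), rescaled to the ball of radius
$n+J$, with $b$ as a parameter. This gives
$G(a,b)=\sum_{u\in\mathcal U}F_u(u\cdot a,b)$, where the $F_u$ have degree at most $d$
and are bounded by $Cd^C$ on $[-n-J,n+J]\times[-1,1]^{k-1}$. So the left side of
(\ref{diff}) is a sum of polynomials in the maps (\ref{family}). Summing over $i,j$ we
obtain $w_d\in W(\cH_d)$ such that
\[
|w_d-\phi|\le\tfrac12|\phi|+C\epsilon\ \mbox{ on }\B,\qquad
\Big|\int g\,w_d\Big|\le Cd^C\|g\|_{\cH_d,d}\ \mbox{ for all }g\in L^1(\B).
\]

We finish with the usual sign argument \cite{krein,flrs}. For $g:=f-1_K$ we have
$g\phi=|g||\phi|$, and therefore
\[
\tfrac12\int|g||\phi|\,\le\,C\epsilon\|g\|_1+Cd^C\|g\|_{\cH_d,d}.
\]
Since $|g|\le1$, (\ref{geom}) shows that at least half of the mass of $|g|$ lies in
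$\{|\phi|\ge c\|g\|_1\}$. Hence the left side is at least $c\|g\|_1^2$, and
(\ref{upper}) follows.
\end{proof}

\subsection{Computing the support}
Let $k=1$ and $d=2t+1$. For $\z=(z_0,\dots,z_d)$ and $\beta>0$, let
$\bH^{\pm}_\beta(\z):=(\beta z_{i+j}\pm z_{i+j+1})_{0\le i,j\le t}$. These are the
localizing matrices used in \cite{lasserre}. Both are positive semidefinite if and
only if $\z$ is the moment vector of a measure on $[-\beta,\beta]$; see \cite{krein}.

Choose a unit vector $u$ on each line of $\cH_d$, and let $\y^u(f)$ be the vector of
the moments $\int(u\cdot x)^jf\,dx$, $0\le j\le d$. The data are the vectors
$\y^u(1_K)$. Consider the semidefinite program
\begin{equation}\label{sdp}
\begin{array}{rl}
\displaystyle\min_{\eta,\,f,\,\z^u,\,\tilde\z^u}&\eta\\
\mbox{s.t.}&0\le f\le1,\quad \y^u(f)-\y^u(1_K)=\z^u-\tilde\z^u,\quad
z^u_0+\tilde z^u_0\le\eta,\\[2pt]
&\bH^\pm_{\|u\|_1}(\z^u)\succeq0,\quad
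\bH^\pm_{\|u\|_1}(\tilde\z^u)\succeq0\qquad\mbox{for all }u,
\end{array}
\end{equation}
where $f$ is constant on each cell of a grid of mesh $d^{-C_1}$ in $\B$.

\begin{cor}
Let $C_1=C_1(n,s,M)$ be a large integer. Then (\ref{sdp}) has size polynomial in $d$,
and every optimal $f$ satisfies $\vol(K\triangle\{f\ge1/2\})\le Cd^{-s}$.
\end{cor}

\begin{proof}
By the Hahn--Banach theorem, the least feasible $\eta$ for a given $f$ is
$\|f-1_K\|_{\cH_d,d}$. By (\ref{geom}), the cell averages of $1_K$ achieve
$\eta\le Cd^{-C_1}$. Now use (\ref{upper}) and
$\vol(K\triangle\{f\ge1/2\})\le2\|f-1_K\|_1$.
\end{proof}

\subsection{Duality}\label{s-dual}
By Lemma \ref{sets}, Theorem \ref{main}(b) requires a large ghost that is nonpositive
on $K$ and nonnegative elsewhere. We first construct, by duality, a ghost in $\R^m$
with prescribed signs outside some very thin slabs.

In this subsection $x=(x_1,x')\in\R\times\R^{m-1}$, $Q_\rho:=[-\rho,\rho]^m$, and
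constants depend only on $m$. We are given subspaces $H'_1,\dots,H'_N$ of $\R^m$,
$N\ge3$, and a real form $P$ of degree $R\ge1$ with
\begin{equation}\label{P}
P=0\ \mbox{ on every }H'_j,\qquad P(e_1)=1=\max_{|\xi|\le1}|P(\xi)|.
\end{equation}
Write $W:=W(\{H'_j\})$, so that $P(\partial)w=0$ for all $w\in W$.

Kellogg's inequality \cite{kellogg} states that $\max|\nabla F|\le(\deg F)\max|F|$ on
the unit ball, for every real form $F$. It has two consequences. First,
$|\partial^\beta P(e_1)|\le R^{|\beta|}$ for every multi-index $\beta$. Second,
$\dist(e_1,H'_j)\ge1/R$, so there are vectors $v_j$ with
\begin{equation}\label{vj}
v_j\perp H'_j,\qquad v_j\cdot e_1=1,\qquad|v_j|\le R.
\end{equation}

The next lemma says that smoothing an element of $W$ in $x'$ also smooths it in $x_1$.
The method, based on Ehrenpreis-type cutoffs, is that of noncharacteristic regularity;
see H\"ormander \cite[\S1.3 and \S8.6]{hormander}. What matters here is the linear
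dependence on $R$.

\begin{lem}\label{smooth}
Let $0<r\le1/4$ and let $j_0\ge R+2$ be an integer. There are a symmetric probability
measure $\alpha$ on $Q_r\cap\{x_1=0\}$ and a number $\Lambda\le CRr^{-1}\log j_0$ such
that, for all $w\in W$, $x\in\R^m$ and $1\le j\le j_0$,
\[
|\partial_1^j(w*\alpha)(x)|\,\le\,(j+2)!\,\Lambda^{j+1}\sup_{x+Q_{3r}}|w|.
\]
\end{lem}

\begin{proof}
Put $\kappa:=2(1+\log 2j_0)/r$. Let $\chi$ be the convolution of the uniform
probability densities on $[-1/(\kappa t),1/(\kappa t)]$, $t=1,\dots,2j_0$, with a
smooth even probability density on $[-r/2,r/2]$. Then $\chi$ is supported in $[-r,r]$,
and $\|\chi^{(t)}\|_1\le\kappa^tt!$ for $t\le2j_0$. Let $\alpha$ have density
$\chi(x_2)\cdots\chi(x_m)$, and put
\[
\psi(x):=(1_{[-2r,2r]}*\chi)(x_1)\,\chi(x_2)\cdots\chi(x_m).
\]
Then $\psi$ is supported in $Q_{3r}$, and
$\|\partial^\beta\psi\|_1\le\kappa^{|\beta|}|\beta|!$ for $|\beta|\le2j_0$. It suffices
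to treat the point $0$, with $|w|\le1$ on $Q_{3r}$.

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a
polynomial. Decompose $p(\eta):=P(e_1+\eta)=\sum_tp_t$ and the formal series
$1/p=\sum_ta_t$ into homogeneous parts. With $\rho:=mR$ we have $p_0=1$ and
$\|p_t\|\le\rho^t/t!$. Since $a_t=-\sum_{l=1}^tp_la_{t-l}$ and $e^{1/2}-1<1$, induction
gives $\|a_t\|\le(2\rho)^t$. Let $\nu:=j+2$ and $S:=\sum_{t<\nu}a_t$. Then
$pS=1+\sum_{t=\nu}^{\nu+R-1}b_t$, where $b_t=\sum_{l<\nu}a_lp_{t-l}$ is homogeneous of
degree $t$ and
\[
t!\,\|b_t\|\,\le\,\frac{2^\nu\rho^t\,t!}{(t-\nu)!}\,\le\,(4\rho)^t\,\nu!.
\]
For real $\xi\ne0$ put $D:=\partial/(\ii\xi)$. The function
\[
P(\partial)\big[e^{\ii\xi x_1}S(D)\psi\big]
=(\ii\xi)^R\,e^{\ii\xi x_1}\Big(\psi+\sum_tb_t(D)\psi\Big)
\]
is orthogonal to $w$, because $P(\partial)w=0$. So for $|\xi|\ge\Lambda:=8\rho\kappa$,
\[
\Big|\int w\,\psi\,e^{\ii\xi x_1}dx\Big|\,\le\,
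\nu!\sum_{t\ge\nu}\Big(\frac{4\rho\kappa}{|\xi|}\Big)^t\,\le\,
\nu!\,\Big(\frac{\Lambda}{|\xi|}\Big)^{\nu}.
\]
For $|\xi|\le\Lambda$ the left side is at most $1$. This integral is the Fourier
transform of $x_1\mapsto\int w\psi\,dx'$, which equals $(w*\alpha)(x_1,0)$ for
$|x_1|\le r$. By Fourier inversion, the $j$th derivative at $0$ is at most
$(1+\nu!)\Lambda^{j+1}/\pi\le\nu!\,\Lambda^{j+1}$.
\end{proof}

\begin{prop}\label{stripes}
There is $c_0=c_0(m)>0$ with the following property. Let $\ell>0$ and
$\delta=e^{-\lambda}$ satisfy
\[
\delta\le\min(1/N,\ \ell/8),\qquad\ell\le c_0/(R\lambda^5).
\]
Then there is a ghost $G=G_0+G_1$ for $\{H'_j\}$, with $G_0$ and $G_1$ supported in
$Q_8$, such that:

{\rm (i)} $|G_0|\le1$ and $\|G_0\|_1\ge1/20$. The function $G_0$ vanishes off the slabs
$|x_1-(i+\frac12)\ell|\le\ell/8$, $i\in\Z$, and $(-1)^iG_0\le0$ on the $i$th slab.

{\rm (ii)} $|G_1|\le1/2$, and $G_1$ vanishes off
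$E:=\{x\in Q_8:\dist(x_1,2\ell\Z)\le\delta\}$.
\end{prop}

\begin{proof}
It suffices to find $G_0$ as in (i) with
\begin{equation}\label{obs}
\Big|\int w\,G_0\Big|\,\le\,\frac12\int_E|w|\qquad\mbox{for all }w\in W.
\end{equation}
Indeed, the Hahn--Banach theorem then extends $w\mapsto-\int wG_0$ to $L^1(E)$, and the
extension is represented by a function $G_1$ as in (ii). Inequality (\ref{obs}) is an
observability estimate. As in Lebeau and Robbiano \cite{lr}, we alternate smoothing
with interpolation; compare also Kovrijkine \cite{kov}.

Fix $w\in W$ with $\int_E|w|\le1$. Note that $\lambda\ge1$. Let
$I:=\lceil12\lambda^2\rceil$, and take $\alpha,\Lambda$ from Lemma \ref{smooth} with
$r:=1/(4I)$ and $j_0:=\lceil\delta^{-3}\rceil$. Then $\Lambda\le CR\lambda^3$, so for
small $c_0$,
\begin{equation}\label{small}
2\ell\le r,\qquad 12R\ell\le1,\qquad 100\lambda^2\ell\Lambda\le1,\qquad
2\Lambda\le e^\lambda.
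\end{equation}
Let $\omega$ be the uniform probability density on
$[-\delta/2,\delta/2]\times[-1,1]^{m-1}$. Define $w_0:=w*\omega$ and
$w_{i+1}:=w_i*\alpha$. These functions belong to $W$. Since $\alpha$ acts only in $x'$
and $Ir=1/4$,
\begin{equation}\label{thin}
|w_i|\le1/\delta\quad\mbox{on }E_0:=\{x\in Q_6:\dist(x_1,2\ell\Z)\le\delta/2\},
\qquad0\le i\le I.
\end{equation}
Let $B_i$ be the supremum of $|w_i|$ on $Q_{5-4ri}$.

\smallskip
{\it Step 1: a crude bound.} Apply (\ref{switch}) with the vectors $(\delta/N)v_j$. For
every $x$ there is then a nonempty $X$ such that
\[
|w_0(x)|\,\le\,2^N\Big|w_0\Big(x-\frac\delta N\sum_{j\in X}v_j\Big)\Big|.
\]
By (\ref{vj}), this move decreases $x_1$ by an amount in $[\delta/N,\delta]$, and its
length is at most $R$ times that amount. In particular it cannot jump over a slab of
width $\delta$. Starting in $Q_5$, we reach $E_0$ after at most $2\ell N/\delta$ moves,
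of total length at most $2R\ell\le1$. Hence
\[
B_0\,\le\,\delta^{-1}2^{2\ell N^2/\delta}\,\le\,\exp(\delta^{-3}).
\]

{\it Step 2: improving the bound.} Let $i<I$, $x\in Q_{5-4r(i+1)}$ and $1\le j\le j_0$.
Interpolate $w_{i+1}(\cdot,x')$ at $j$ nodes of spacing $\delta/j$ in the nearest slab
of $E_0$. The nodes are within $2\ell$ of $x_1$. So the absolute values of the Lagrange
basis polynomials at $x_1$ add up to at most
\[
\frac{(4\ell j/\delta)^{j-1}}{(j-1)!}\,\le\,(4e\ell/\delta)^{j-1}\,\le\,\delta^{1-j}.
\]
By Lemma \ref{smooth}, the interpolation error is at most
\[
\frac{(2\ell)^j}{j!}\,(j+2)!\,\Lambda^{j+1}B_i\,\le\,\Lambda(12\ell\Lambda)^jB_i.
\]
With (\ref{small}) and (\ref{thin}) this gives
\begin{equation}\label{rec}
B_{i+1}\,\le\,e^{\lambda j}+\tfrac12e^{\lambda-2j}B_i.
\end{equation}
Suppose that $B_i\le e^Y$ with $4\lambda^2\le Y\le\delta^{-3}$. Take
$j:=\lfloor Y/(2\lambda)\rfloor$, so that $j\ge Y/(4\lambda)\ge\lambda$. Then
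(\ref{rec}) yields
\[
B_{i+1}\,\le\,e^{Y/2}+\tfrac12e^{Y-Y/(4\lambda)}\,\le\,e^{Y-Y/(4\lambda)}.
\]
By Step 1 and induction,
$B_i\le\exp\max\{4\lambda^2,\,e^{3\lambda}(1-\frac1{4\lambda})^i\}$. For $i=I$ this says
that $|w_I|\le e^{4\lambda^2}$ on $Q_4$.

\smallskip
{\it Step 3: the function $G_0$.} Let $\Theta$ be length measure on the set of points
$te_1$, $0\le t\le1$, with $|t-(i+\frac12)\ell|\le\ell/16$ for some even $i$. Its mass
lies in $[1/20,1]$. With $j:=\lceil5\lambda^2\rceil$, so that $j\ell\le1$, define
\[
G_0:=-2^{-j}(1-T_{\ell e_1})^j\big(\Theta*\omega*\alpha^{*(I+1)}\big).
\]
This function does not depend on $w$. The convolution in parentheses takes values in
$[0,1]$ and vanishes off the even slabs in (i). Each translation by $\ell e_1$ changes
both the sign and the parity of the slab. So there is no cancellation, and (i) holds.

Finally, $\int wG_0$ is $-2^{-j}$ times the integral against $\Theta$ of a $j$th
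difference of $w_{I+1}$ with step $\ell$, at points of $Q_2$. By Lemma \ref{smooth},
Step 2 and (\ref{small}),
\[
\Big|\int wG_0\Big|\,\le\,\ell^j(j+2)!\,\Lambda^{j+1}e^{4\lambda^2}
\,\le\,\Lambda(6j\ell\Lambda)^je^{4\lambda^2}
\,\le\,\tfrac12e^{\lambda-j+4\lambda^2}\,\le\,\tfrac12 .
\]
This proves (\ref{obs}).
\end{proof}

\subsection{Lower bound on the ambiguity}\label{s-lower}
The boundary of $K$ will carry two corrugations. The coarse one, at scale $\ell$,
matches the signs of $G_0$. The fine one is so fine that the switching construction
(\ref{switch}) has the correct signs along it. This gives a second ghost, which
absorbs the term $G_1$ of unknown sign.

\begin{proof}[Proof of Theorem \ref{main}{\rm (b)}]
Let the subspaces be $H_1,\dots,H_N$. By adding subspaces, we may assume that $N$
exceeds a large constant.

\smallskip
{\it Coordinates.} The unit vectors within distance $t$ of $H_j$ have spherical measure
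at most $Ct$. So we can choose coordinates $(x,z)\in\R^m\times\R$ with
$\dist(e_n,H_j)\ge c/N$ for all $j$. Let $H'_j$ be the projection of $H_j$ on $\R^m$.
For $R:=\lceil mN^{1/q}\rceil$,
\[
\binom{R+m-1}{m-1}\Big/\binom{R+k-1}{k-1}=\prod_{i=k}^{m-1}\frac{R+i}{i}\,>\,N.
\]
Hence some nonzero form $P$ of degree $R$ vanishes on all the $H'_j$. After scaling $P$
and rotating $\R^m$, we have (\ref{P}) and (\ref{vj}).

The space $H_j^\perp$ contains $(v_j,0)$. It also contains a vector of norm at most $CN$
with last coordinate $1$. Combining the two, we find for every $\sigma\in(0,1]$ vectors
\begin{equation}\label{Vj}
V_j\perp H_j,\qquad V_j\cdot e_1=1,\qquad V_j\cdot e_n=\sigma,\qquad
|V_j|\le CNR\le CN^2.
\end{equation}

{\it The shape.} Put
\[
\delta:=N^{-7s}=e^{-\lambda},\qquad\ell:=\frac{c_0}{R\lambda^5},\qquad
A:=N^4,\qquad b:=\frac{\ell}{16A}.
\]
For large $N$ we have $\ell\ge N^{-2}$, and therefore $\delta\le b^s/8$. Fix a smooth
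function $\theta$ with $\theta(t+1)=-\theta(t)$, such that $\theta(t)=t$ for
$|t|\le1/4$ and $1/4\le\theta\le1$ on $[1/4,3/4]$. Let
\[
h(x_1):=\gamma\ell^s\,\theta(x_1/\ell)+\gamma b^s\,\theta(x_1/b),\qquad
\sigma:=\gamma\ell^{s-1}.
\]
The function $h$ has period $2\ell$, and $\|h\|_{C^s}\le C\gamma$. We fix a small
constant $\gamma\in(0,1]$ and take $K:=K[h]$. All the ghosts below are supported in
$[-12,12]^n$, where $K=\{z\le h(x_1)\}$.

\smallskip
{\it The fine ghost.} For $-4A\le i<4A$, let $\Pi_i$ be the set of pairs
$(x_1,z)=(2p\ell+t,z)$ with $p\in\Z$, $|2p\ell|\le9$ and
\[
|t-(i+\tfrac12)b|\le b/4,\qquad|z-\sigma t|<\gamma b^s/4.
\]
Here $|t|<\ell/4$, so $h(x_1)=\sigma t+\gamma b^s\theta(t/b)$. Thus a point over $\Pi_i$
lies in $K$ if $i$ is even, and outside $K$ if $i$ is odd. Let $\Omega$ be the set of
points with $x'\in[-9,9]^{m-1}$ and $(x_1,z)\in\Pi_i$ for some even $i\in[-4A,3A)$.
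Define the ghost
\[
g_1:=-2^{-N}\prod_{j=1}^N(1-T_{bV_j})\,1_\Omega .
\]
By (\ref{Vj}), the term of (\ref{switch}) indexed by $X$ carries $\Pi_i$ to
$\Pi_{i+|X|}$, and moves $x'$ by at most $CN^3b\le1$. Only the $2^{N-1}$ sets $X$ with
$|X|\equiv i\pmod2$ contribute over $\Pi_i$. Hence $g_1\le0$ on $K$, $g_1\ge0$ off $K$,
and $|g_1|\le1/2$. Away from the ends all these sets contribute, so
\begin{equation}\label{half}
|g_1|=1/2\qquad\mbox{if }x'\in[-8,8]^{m-1}\mbox{ and }(x_1,z)\in\Pi_i
\mbox{ with }|i|<3A.
\end{equation}

{\it The coarse ghost.} Let $Z$ be the union of the intervals
$|t-(i+\frac12)b|\le b/8$ for $-2A\le i<2A$. It lies in $[-\ell/8,\ell/8]$ and has
length $\ell/16$. With $G=G_0+G_1$ from Proposition \ref{stripes}, define
\[
g_2(x,z):=1_Z(z/\sigma)\,G\big(x-(z/\sigma)e_1\big).
\]
For fixed $z$, a polynomial in $\pi_{H_j}(x,z)$ is a polynomial in $\pi_{H'_j}x$. So
$g_2$ is a ghost for $\{H_j\}$. We examine its two parts.

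The part coming from $G_0$ vanishes off the sets
\[
|x_1-(i+\tfrac12)\ell|\le\ell/4,\qquad|z|\le\gamma\ell^s/8\qquad(i\in\Z).
\]
On the $i$th set, $(-1)^ih\ge\gamma(\ell^s/4-b^s)>|z|$. By Proposition \ref{stripes}(i),
this part takes values in $[-1,0]$ on $K$ and in $[0,1]$ off $K$. Also $g_1=0$ on these
sets.

The part coming from $G_1$ is bounded by $1/2$. It vanishes unless
$x'\in[-8,8]^{m-1}$ and $(x_1,z)=(2p\ell+t+\tau,\sigma t)$ with $t\in Z$,
$|\tau|\le\delta$ and $|2p\ell|\le9$. Since $\delta\le b/8$ and
$\sigma\delta\le\gamma b^s/8$, every such point is covered by (\ref{half}). So adding
this part to $g_1$ preserves the signs of $g_1$, and the sum is bounded by $1$.

Therefore $g:=g_1+g_2$ is a ghost with $0\le1_K+g\le1$, and
\[
\|g\|_1\,\ge\,\sigma\,\frac\ell{16}\,\|G_0\|_1\,\ge\,\frac{\gamma\ell^s}{320}
\,\ge\,c\,N^{-s/q}(\log N)^{-5s}.
\]
Lemma \ref{sets} now provides the set $L$.
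\end{proof}

\subsection{Smooth competitors}
One may ask whether it helps to know that the competitor also belongs to $\cS$. For
finitely many measurements, or for data of polynomial precision, it does not improve
the exponent. Part (i) below is a standard width argument; compare \cite{dhm}.

\begin{prop}\label{two}
{\rm (i)} For any $f_1,\dots,f_p\in L^1(\B)$ there are $K,L\in\cS$ such that
$\int_Kf_i=\int_Lf_i$ for all $i$ and $\vol(K\triangle L)\ge c\,p^{-s/(n-1)}$.

{\rm (ii)} Let $\varepsilon,A>0$ and let $N\ge N_0(n,s,\varepsilon,A)$. For any $N$
subspaces of dimension $k$ there are $K,L\in\cS$ whose marginals on each of them differ
by at most $N^{-A}$ in total variation, while
$\vol(K\triangle L)\ge c\,N^{-s/q-2s\varepsilon}$.
\end{prop}

\begin{proof}
(i) Place $2p$ disjoint cubes of side $\ell\ge cp^{-1/m}$ in $[-1,1]^m$. For
$a\in[-1,1]^{2p}$, let $h_a$ be the sum of rescaled copies of a fixed bump, one in each
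cube, with heights $\gamma\ell^sa_i$. The map
\[
a\,\mapsto\,\Big(\int_{K[h_a]}f_i-\int_{K[-h_a]}f_i\Big)_{i\le p}
\]
is odd and continuous. The $p$-skeleton of $[-1,1]^{2p}$ is symmetric and
$(p-1)$-connected, so it receives an odd continuous map from the $p$-sphere
\cite[\S5.3]{matousek}. By the Borsuk--Ulam theorem our map vanishes at a point $a$ of
this skeleton. At least $p$ coordinates of $a$ are $\pm1$, and so
$\|h_a\|_1\ge c\ell^s$.

(ii) A random unit vector is within $t$ of $H_j$ with probability $O(t^{q+1})$. So a
random great circle comes within $t$ of $H_j$ with probability $O(t^q)$. With
$R:=CN^{1/q}$, we may thus assume that the unit circle of the $(e_1,e_n)$-plane is at
distance at least $1/R$ from every $H_j$. Then
\begin{equation}\label{cone}
|(\xi_1,\zeta)|\le R\,|\xi'|\qquad\mbox{for all }(\xi_1,\xi',\zeta)\in H_j.
\end{equation}
Let $\ell:=N^{-2\varepsilon}/R$ and $h(x):=\gamma\ell^s\psi(x)\sin(x_1/\ell)$, where
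$\psi$ is a fixed bump on $[-1,1]^m$. Take $K:=K[h]$ and $L:=K[-h]$. Then
$\vol(K\triangle L)\ge c\ell^s$, and $g:=1_K-1_L$ has Fourier transform
\[
\hat g(\xi,\zeta)=\int_{-1}^1\!\int e^{-\ii\xi\cdot x-\ii\tau\zeta h(x)}h(x)\,dx\,d\tau
=\int e^{-\ii\xi\cdot x}\,\frac{2\sin(\zeta h(x))}{\zeta}\,dx.
\]

Let $(\xi,\zeta)\in H_j$ and let $p$ be any integer. Suppose first that
$|\xi'|\ge N^\varepsilon$. By (\ref{cone}), the $x'$-derivatives of $\zeta h$ of any
fixed order are $o(|\xi'|)$. Integrating by parts in $x'$ gives
$\hat g=O_p(|\xi'|^{-p})$.

Suppose next that $|\xi'|\le N^\varepsilon$, so that
$|(\xi_1,\zeta)|\le N^{-\varepsilon}/\ell$. We can write
$2\sin(\zeta h)/\zeta=\Phi(x,x_1/\ell)$, where $\Phi(x,t)$ has uniformly bounded
derivatives of each order and is odd and $2\pi$-periodic in $t$. Its Fourier series in
$t$ has no constant term. Integrating each term by parts in $x_1$ gives
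$\hat g=O_p(\ell^p)$.

By (\ref{cone}) these two bounds show that $\int_{H_j}|\hat g|$ decays faster than any
power of $N$. The restriction of $\hat g$ to $H_j$ is the Fourier transform of the
marginal of $g$, which has bounded support. This proves (ii).
\end{proof}

By (i), the accuracy $d^{-s}$ cannot be reached with $o(d^{n-1})$ linear measurements
of any kind, so the number of marginal moments in Theorem \ref{main}(a) is optimal. By
(ii) and (\ref{upper}), for every sufficiently large fixed $A$, the best worst-case
error in recovering $K\in\cS$ from $N$ marginals known to precision $N^{-A}$ is
$N^{-s/q+o(1)}$. We do not know whether the logarithm in Theorem \ref{main}(b) can be
removed.

\end{document}
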